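# What Stochastic Gradient Descent Remembers on Separable Data: Exact Thresholds for Forgetting

Claude

*Autonomous unpublished manuscript*

## Abstract

On linearly separable data, stochastic gradient descent (SGD) with the logistic loss and a fixed learning rate approaches the max-margin direction from every initialization. We ask whether the weights forget a random initialization in total variation, when the only noise during training is the choice of minibatches. For generic data and every learning rate, the answer is determined by the matrix $H=\sum_n\alpha_nx_nx_n^\top$, where $\alpha_n$ are the SVM dual variables. With replacement, SGD retains exactly one real number for each eigenvalue of $H$ below $1/2$. With random reshuffling, the threshold is $3/2$. These numbers generate the tail $\sigma$-field of the iterates and determine the limiting total variation distance between any two runs. Since $1$ is always an eigenvalue, random reshuffling never forgets completely. Sampling with replacement forgets completely if and only if $\lambda_{\min}(H)\ge1/2$.

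## 1 INTRODUCTION

The late behavior of SGD on separable data seems to depend very little on how it is run. Nacson, Srebro and Soudry (2019) proved that, for almost every dataset and a small fixed learning rate, the iterates converge in direction to the max-margin vector $\hat w$. When the support vectors span the data, they obtained the sharper expansion

$$w(t)=\hat w\log(\eta t/N)+\tilde w+o(1).$$

Here $\eta$ is the learning rate, $N$ is the number of samples, and $t$ counts iterations. Within the span of the data, neither $\hat w$ nor $\tilde w$ depends on the initialization. The expansion is also the same for sampling with and without replacement.

Any trace of the early history of training must therefore lie in the $o(1)$ term. But the sampling noise vanishes too, so a vanishing trace may remain detectable forever. This leads to the question

*What can still be learned about the beginning of training from the weights, after an arbitrarily long time?*

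Convergence theorems do not answer this, and neither do central limit theorems. A central limit theorem describes the weights at the scale of their fluctuations. The trace of the initialization can be far smaller, even smaller than a single update. Since minibatch noise takes finitely many values, it need not hide anything at such scales.

**Our contributions.** We answer the question for logistic regression on generic data, for every fixed learning rate, every minibatch size that properly divides $N$, and every initialization with a density. Let $k$ be the number of eigenvalues of $H$ below $1/2$ for sampling with replacement, or below $3/2$ for random reshuffling. We prove that:

- A $k$-dimensional statistic of the weights converges almost surely to a nondegenerate random vector $Z$.
- Nothing else survives. The total variation distance between two runs converges to the distance between their laws of $Z$.

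This separates the two sampling schemes, although they share the expansion above:

- With replacement, SGD forgets completely exactly when $\lambda_{\min}(H)\ge1/2$.
- With random reshuffling, some initializations remain distinguishable forever, with accuracy arbitrarily close to one.

## 2 PRELIMINARIES

We absorb the labels into the samples $x_1,\dots,x_N\in\mathbb R^d$ and use the loss $\ell(u)=\log(1+e^{-u})$. Write $g(u)=-\ell'(u)=1/(1+e^u)$. An SGD step with a minibatch $b$ of $B$ distinct indices is

$$w\leftarrow w+\frac\eta B\sum_{n\in b}g(x_n^\top w)\,x_n.\tag{1}$$

Throughout, $\eta>0$ is arbitrary and $K=N/B\ge2$ is an integer. The component of $w$ orthogonal to the data never changes, so we discard it.

**Assumption 1.** The samples span $\mathbb R^d$, and some $w$ satisfies $x_n^\top w>0$ for all $n$.

Let $\hat w$ minimize $\|w\|$ subject to $x_n^\top w\ge1$ for all $n$. Let $\mathcal S=\{n:x_n^\top\hat w=1\}$ index the support vectors, and let $p=|\mathcal S|$. The dual variables satisfy $\hat w=\sum_n\alpha_nx_n$, with $\alpha_n=0$ outside $\mathcal S$. Define

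$$H=\sum_n\alpha_nx_nx_n^\top ,$$

with eigenvalues $\lambda_1\le\dots\le\lambda_d$ and orthonormal eigenvectors $e_1,\dots,e_d$. Note that $H\hat w=\hat w$.

**Assumption 2.**

(i) The support vectors are linearly independent, and $\alpha_n>0$ on $\mathcal S$.

(ii) The positive eigenvalues of $H$ are simple, and none is a sum of two or more of them, with repetitions allowed.

(iii) The differences $\alpha_n-\alpha_m$, for $1\le n,m\le N$, generate a dense subgroup of $\mathbb R$.

**Lemma 1.** *Let $N\ge3$. Assumption 2 holds for almost every dataset that satisfies Assumption 1 and has at least two support vectors.*

*Proof.* For almost every dataset there are at most $d$ support vectors, and their dual variables are positive (Soudry et al., 2018, Lemma 12). Any $d$ or fewer samples are generically independent, so (i) holds.

Fix $\mathcal S=\{1,\dots,p\}$ and let $G$ be the Gram matrix of the support vectors, so $G\alpha=\mathbf 1$. The map from independent vectors to their Gram matrix is a submersion, so it suffices to exclude a null set of matrices $G$. The positive eigenvalues of $H$ are those of $J=\operatorname{diag}(\sqrt\alpha)\,G\operatorname{diag}(\sqrt\alpha)$. The map $G\mapsto(\alpha,J)$ is a diffeomorphism onto the manifold of pairs with $\alpha>0$, $J\succ0$ and $J\sqrt\alpha=\sqrt\alpha$.

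Given $\alpha$, the restriction of $J$ to $\sqrt\alpha^{\perp}$ is an arbitrary positive definite operator. Hence, almost everywhere, its eigenvalues together with $1$ are rationally independent. This gives (ii). The numbers $\alpha_1,\dots,\alpha_p$ are also rationally independent almost everywhere. For (iii), use $\alpha_1,\alpha_2$ if $N>p$, and $\alpha_1-\alpha_3,\ \alpha_2-\alpha_3$ if $N=p$. ∎

We consider two sampling schemes.

**Assumption 3a (sampling with replacement).** The minibatches are independent uniform subsets of size $B$. A *round* is one step, and $\lambda_c=1/2$.

**Assumption 3b (random reshuffling).** Each epoch uses an independent uniform ordered partition of the data into $K$ minibatches. A *round* is one epoch, and $\lambda_c=3/2$.

From now on, $w(t)$ denotes the weights after $t$ rounds. This is a time-homogeneous Markov chain. The initialization is always independent of the sampling. We set

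$$k=\#\{j:\lambda_j<\lambda_c\},$$

and write $d_{\rm TV}\in[0,1]$ for the total variation distance between the laws of two random variables.

## 3 MAIN RESULT 1: SGD REMEMBERS $k$ NUMBERS

Let $\tau=\eta/N$ under Assumption 3a and $\tau=\eta/B$ under Assumption 3b. Let $\tilde w$ be the vector in the span of the support vectors with $e^{-x_n^\top\tilde w}=\alpha_n$ on $\mathcal S$. For $t\ge1$, define

$$w^\circ(t)=\hat w\log(\tau t)+\tilde w,\qquad r(t)=w(t)-w^\circ(t).$$

Write $r=(v,u)$, with $v\in\ker H$ and $u$ in the span of the support vectors. We first extend the expansion of Nacson et al. (2019) to all learning rates, and to support vectors that need not span the data.

**Lemma 2.** *Under Assumptions 1, 2 and either 3a or 3b, almost surely $u(t)\to0$ and $v(t)$ converges to a finite limit $v_\infty$.*

The limit $v_\infty$ accounts for the zero eigenvalues of $H$. The next theorem shows that each positive eigenvalue below $\lambda_c$ contributes one more number.

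**Theorem 1.** *Under Assumptions 1, 2 and either 3a or 3b, there are deterministic Borel maps $\zeta_t:\mathbb R^d\to\mathbb R^k$ such that, for every initialization with a density,*

$$Z=\lim_{t\to\infty}\zeta_t(w(t))$$

*exists almost surely. If $k\ge1$, then $Z$ has a density on $\mathbb R^k$.*

Both results are proved in Appendix A.

**Proof idea.** A perturbation along $e_j$ decays like $t^{-\lambda_j}$. With replacement, each round adds noise of size $1/t$, so the noise added between times $t$ and $2t$ has size $t^{-1/2}$. With reshuffling, the order of the samples affects an epoch only at order $t^{-2}$, so the added noise has size $t^{-3/2}$. Perturbations that decay more slowly than the noise remain visible. They may still be smaller than the deterministic nonlinear terms, which we remove by an exact change of coordinates.

## 4 MAIN RESULT 2: SGD FORGETS EVERYTHING ELSE

**Theorem 2.** *In the setting of Theorem 1, the tail $\sigma$-field $\bigcap_t\sigma(w(s):s\ge t)$ equals $\sigma(Z)$ up to null sets. For any two runs $w,w'$ whose initializations have densities,*

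$$\lim_{t\to\infty}d_{\rm TV}\big(w(t),w'(t)\big)=d_{\rm TV}(Z,Z').\tag{2}$$

**Proof idea.** The proof is in Appendix B. Given the whole sequence of minibatches, we describe each trajectory by $d$ conserved coordinates, of which the first $k$ are $Z$. For each $j>k$, we edit the minibatches at a very late time so as to shift coordinate $j$ by a fixed amount, while barely changing the lower coordinates. Late edits of this kind rarely change the outcome of a tail event. Hence tail events cannot depend on coordinate $d$, then on coordinate $d-1$, and so on.

When $\lambda_j$ is large, the edit must move the weights by much less than one step. We achieve this by repeatedly exchanging the order of blocks of minibatches.

**Corollary 1.** *If $k=0$, then $d_{\rm TV}(w(t),w'(t))\to0$ for all initializations with densities. If $k\ge1$, then for every $\epsilon>0$ there are two such initializations with $d_{\rm TV}(w(t),w'(t))\ge1-\epsilon$ for all $t$. The first case occurs exactly when sampling is with replacement and $\lambda_{\min}(H)\ge1/2$.*

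*Proof.* The first claim is (2), and the last follows from $H\hat w=\hat w$.

If $k\ge1$, Theorem 1 provides a tail event $E$ of probability $1/2$. By the Markov property and martingale convergence, $\mathbb P(E\mid w(s))\to\mathbf 1_E$. For large $s$, this conditional probability exceeds $1-\epsilon/2$ with positive probability, and is below $\epsilon/2$ with positive probability. Use the laws of $w(s)$ conditioned on these two events as initializations. Since $E$ is a tail event, it distinguishes the two runs from any later time onward. ∎

**Theorem 2 implications.** The criterion has a geometric form. Let $\gamma=1/\|\hat w\|$ be the margin. The weights $\gamma^2\alpha_n$ form a probability distribution on the support vectors. If $\Sigma$ is its covariance, then $H=\gamma^2\hat w\hat w^\top+\gamma^{-2}\Sigma$. So SGD with replacement forgets exactly when *the weighted support vectors have variance at least $\gamma^2/2$ in every direction parallel to the decision boundary*. For two support vectors $(\gamma,a)$ and $(\gamma,-b)$ in the plane, the condition is $ab\ge\gamma^2/2$. Neither the learning rate nor the minibatch size enters.

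The two schemes can be as far apart as possible. Take $N\ge3$ independent standard Gaussian samples, let the ambient dimension grow, and restrict to their span. The normalized Gram matrix tends to the identity, so all eigenvalues of $H$ tend to $1$ in probability. With probability tending to one, $k=0$ with replacement, while $k=N$ with reshuffling.

When $k=0$, more than the initialization is forgotten. Finitely many steps of the form (1), on any data in $\mathbb R^d$, preserve absolute continuity (see A.1). Thus a run that temporarily used extra samples becomes indistinguishable from a run of the same length that never saw them.

Finally, Assumption 2 cannot be dropped. Suppose the samples are the standard basis, so $H=I$, and let $\eta/B<4$. The first weight moves along an orbit of the increasing map $u\mapsto u+(\eta/B)g(u)$. Disjoint subintervals of $[0,\eta/(2B))$ have disjoint forward orbits. Runs started in two such intervals are at distance one forever.

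## 5 DISCUSSION AND RELATED WORKS

The max-margin bias of gradient descent is due to Soudry et al. (2018). Wu, Braverman and Lee (2023) extended it to arbitrary fixed step sizes for the logistic loss. The closest work to ours is Nacson et al. (2019), whose setting we use. Our coordinates depend on future minibatches, a device they introduced to bound the residual. Jung, Cho and Yun (2025) proved related results for cyclic and random task orders. These works locate the iterates up to bounded or vanishing errors. They do not compare the laws of two runs.

The threshold $1/2$ is classical for the size of fluctuations in urn models (Freedman, 1965) and stochastic approximation. Zhang (2016) gives general results: a Gaussian limit at or above the threshold, and an almost sure limit for the slowest mode below it. Theorem 1 is in this tradition. The smaller noise of reshuffling is also well known (Gürbüzbalaban, Ozdaglar and Parrilo, 2021). Our main addition is Theorem 2, which rules out any further information at every finer scale. The standard basis example shows that this does not follow from the spectrum alone.

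Forgetting guarantees for iterative algorithms usually rely on continuous noise at each step. Examples are privacy amplification by iteration (Feldman et al., 2018) and ergodicity under a minorization condition (Huo et al., 2024). Jagielski et al. (2023) proposed the randomness of training as an explanation for forgetting, supported by experiments and an analysis of mean estimation. Das et al. (2026) studied the memory of initialization in deep networks. Our results determine exactly when minibatch randomness suffices in separable logistic regression.

The proofs adapt several classical ideas. The coordinates come from Poincaré linearization (Sternberg, 1957), in a nonstationary form (compare Guysinsky and Katok, 1998). We construct them by Levinson's method (Benzaid and Lutz, 1987). The use of late edits follows Hewitt and Savage (1955) and the method of essential values (Schmidt, 1977).

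Our results are asymptotic and give no rate in (2). They concern exact arithmetic and initializations with a density. They do not cover datasets with only two samples or a single support vector.

## 6 CONCLUSIONS

On generic separable data, the permanent memory of SGD consists of $k$ real numbers, and $k$ can be read from the SVM solution. Sampling with replacement and random reshuffling have the same implicit bias, but only the former can erase the past completely. Finding the rate of forgetting remains open.

# Appendix

We use coordinates in the basis $e_1,\dots,e_d$. For a vector $y$, we write $y_{\le j}$ for its first $j$ coordinates and $y^v=y_{\le d-p}$. Set $\nu=1$ under Assumption 3a and $\nu=2$ under Assumption 3b, so $\lambda_c=\nu-1/2$.

The choice made in a round is a *letter* from a finite alphabet $\mathcal A$. The sequence $\omega=(a_t)$ is i.i.d. uniform, and $w(t+1)=T_{a_t}(w(t))$. Let $z_n(a)=K\mathbf 1\{n\in a\}$ under 3a and $z_n(a)=1$ under 3b, so $\mathbb Ez_n=1$. Define

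$$V_a(r)=\sum_nz_n(a)\,\alpha_ne^{-x_n^\top r}x_n,\qquad V=\mathbb E_aV_a .$$

These fields depend only on $u$, and $V(0)=\hat w$, $DV(0)=-H$.

Fix $\kappa\in(0,1/2)$ with $x_n^\top\hat w>1+\kappa$ for all $n\notin\mathcal S$. The exponential tail of $g$ gives

$$T_a(w^\circ(t)+r)=w^\circ(t)+r+V_a(r)/t+O(t^{-1-\kappa}).\tag{3}$$

Such estimates hold uniformly for $r$ in bounded subsets of $\mathbb C^d$, where the maps are holomorphic for large $t$. By Cauchy's estimates, they may be differentiated.

The residual evolves by $R_{t,a}(r)=T_a(w^\circ(t)+r)-w^\circ(t+1)$. With $\bar R_t=\mathbb E_aR_{t,a}$, we have

$$R_{t,a}(r)=r+\frac{V_a(r)-\hat w}{t}+O(t^{-1-\kappa}),\qquad R_{t,a}-\bar R_t=O(t^{-\nu}).\tag{4}$$

Under 3b, the second estimate holds because an epoch differs by $O(t^{-2})$ from one step that uses all $N$ gradients. We write $R_{t\to t'}$ and $\bar R_{t\to t'}$ for the compositions of the actual and mean maps from time $t$ to time $t'$.

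## A Proof of Theorem 1

### A.1 Asymptotic coordinates

Let $\phi^\sigma$ be the flow of $V-\hat w$, which fixes $v$. Let $\lambda_+$ be the least positive eigenvalue of $H$. Since $V-\hat w=-Hu+O(\|u\|^2)$, we can fix $\delta>0$ such that, for complex $\|u\|\le4\delta$ and $\sigma\ge0$, the flow multiplies $\|u\|$ by at most $e^{-\lambda_+\sigma/2}$. Define

$$D(L,\delta)=\{(v,u)\in\mathbb C^d:\|v\|<L,\ \|u\|<\delta\}.$$

Call a sequence of holomorphic maps, real on real points, *admissible* if for every $L$ its compositions satisfy

$$R_{t\to t'}=\phi^{\log(t'/t)}+O(t^{-\kappa})\quad\text{uniformly on }D(L,2\delta)\text{ and for }t\le t'\le2t .$$

Chain this estimate over the blocks $[t,2t],[2t,4t],\dots$. A trajectory with $r(t)\in D(L,\delta)$, for $t$ large, then satisfies

$$\|v(t')-v(t)\|\le Ct^{-\kappa},\qquad\|u(t')\|\le(t/t')^{\lambda_+/2}\|u(t)\|+Ct^{-\kappa}\tag{5}$$

for all $t'\ge t$. Since the errors on successive blocks decay geometrically, $v(t')$ converges and $u(t')\to0$.

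We use two auxiliary lemmas, proved in A.3 and A.4.

**Lemma 3.** *The mean maps are admissible. Almost surely, for all $L$ and $\epsilon>0$,*

$$R_{t\to t'}=\bar R_{t\to t'}+O(t^{-\lambda_c+\epsilon})$$

*uniformly on $D(L,2\delta)$ and for $t\le t'\le2t$. In particular, the actual maps are almost surely admissible.*

**Lemma 4.** *There is a holomorphic map $\chi(v,u)=(v,\chi^u(u))$ on $\{\|u\|<\delta\}$, with $\chi^u(u)=u+O(\|u\|^2)$, such that the following holds. For every admissible sequence and every $L$, there are holomorphic maps $\chi_t$ on $D(L,\delta)$, defined for $t\ge t_0$ and real on real points, with $\chi_t\to\chi$ uniformly. Along any trajectory, the vector*

$$y=t^H\chi_t(r(t))\tag{6}$$

*is the same at all times $t\ge t_0$ at which $r(t)\in D(L,\delta)$. Moreover, $y^v=\lim_{t}v(t)$.*

Fix an integer $L\ge1$. Apply Lemma 4 with $L+2$ to the actual and mean sequences. This gives random maps $\chi_t$ and deterministic maps $\bar\chi_t$.

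Consider an actual trajectory that is in $D(L+1,\delta/2)$ at a large time. By (5), it and the mean trajectories started from it stay in a fixed compact convex subset of $D(L+2,\delta)$. There the maps $\bar\chi_t$ are uniformly Lipschitz. For $t\le t'\le2t$, conservation along the mean trajectory and Lemma 3 give

$$t'^{\lambda_j}\bar\chi_{t',j}(r(t'))-t^{\lambda_j}\bar\chi_{t,j}(r(t))=O(t^{\lambda_j-\lambda_c+\epsilon}).$$

For $j\le k$ and small $\epsilon$, this is summable over dyadic blocks. Therefore

$$Z^L=\lim_{t\to\infty}\big[t^H\bar\chi_t(r(t))\big]_{\le k}\tag{7}$$

exists. As a function of $r(t)\in D(L+1,\delta/2)$, the quantity $t^{-\lambda_j}Z^L_j$ is holomorphic and equals $\bar\chi_{t,j}+O(t^{-\lambda_c+\epsilon})$. We replace $\chi_{t,j}$ by this function for $j\le k$. Uniform convergence to $\chi$, conservation of (6) and the formula for $y^v$ are preserved. Now

$$y_{\le k}=Z^L.\tag{8}$$

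Choose $\delta_1\le\delta/3$ so that $\|D\chi-I\|\le1/4$ on $D=D(L,\delta_1)$. By Cauchy's estimates, $\chi_t\to\chi$ in $C^1(D)$. For large $t$ we thus have $\|D\chi_t-I\|\le1/2$, so $\chi_t$ is bi-Lipschitz on $D$.

Let $Y=\{y\in\mathbb C^d:\|y^v\|<L\}$. On any compact subset of $Y$, we have $t^{-H}y-\chi_t(y^v,0)\to0$. By the contraction principle,

$$\psi_t(y)=\chi_t^{-1}(t^{-H}y)\tag{9}$$

is defined there for large $t$ and tends uniformly to $(y^v,0)$. It is real when $y$ is real. Conservation of (6) and injectivity show that $(\psi_t(y))_t$ is a trajectory. They also show that every trajectory converging to a point of $D$ eventually equals $\psi_t(y)$, with $y$ given by (6). We call $y$ the *coordinates* of that trajectory.

We can now prove Theorem 1. Each step (1) is real analytic, and its Jacobian determinant tends to $1$ along generic rays. The determinant therefore vanishes only on a null set, so the step preserves absolute continuity. Thus $w(t)$ has a density conditionally on $\omega$.

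By Lemma 2, on the event $\{\|v_\infty\|<L\}$ the run has coordinates $y=t^H\chi_t(r(t))$ for all large $t$. Taking a countable union over $t$ gives

$$\mathbb P\big(\|v_\infty\|<L,\ y\in\mathcal N\ \big|\ \omega\big)=0\quad\text{for every Lebesgue null set }\mathcal N\subset\mathbb R^d.\tag{10}$$

In particular, $\|v_\infty\|$ is almost surely not a positive integer. Define $\zeta_t(w)$ as the expression inside the limit (7), with $L=\lfloor\|v\|\rfloor+1$, and as zero where this is undefined. Then $\zeta_t(w(t))$ converges to $Z=Z^{\lfloor\|v_\infty\|\rfloor+1}$. By (8) and (10), $Z$ has a density. ∎

### A.2 Proof of Lemma 2

Condition on the past at time $t$. Put $\xi_n=x_n^\top r(t)$, $g_n=g(x_n^\top w(t))$ and $\Gamma=\sum_ng_n$. A round adds $\tau\sum_nz_n\tilde g_nx_n$ to the weights, where $\tilde g_n$ is evaluated when sample $n$ is processed. Under 3a, $\tilde g_n=g_n$.

Since $g<1$, the weights move a bounded distance within a round. Since $\log g$ is $1$-Lipschitz, $cg_n\le\tilde g_n\le g_n/c$ for a constant $c>0$. The distance moved is then $O(\Gamma)$. Hence $\bar g_n=\mathbb E_t[z_n\tilde g_n]$ satisfies $\bar g_n\ge cg_n$ and $|\bar g_n-g_n|=O(g_n\Gamma)$.

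Expanding the square and using $\hat w=\sum_n\alpha_nx_n$, we get

$$\mathbb E_t\|r(t+1)\|^2\le(1+Ct^{-2})\|r(t)\|^2+Ct^{-2}+\sum_n\Big[2\xi_n\Big(\tau\bar g_n-\frac{\alpha_n}t\Big)+Cg_n^2\Big].$$

Choose $\Lambda$ with $\tau c\Lambda\ge C+1$ and $ce^\Lambda\ge4$. We bound the terms of the sum in two cases.

1. Suppose $\xi_n\ge-\Lambda$. Then $(1+|\xi_n|)g_n$ is $O(1/t)$, and is $O(t^{-1-\kappa})$ if $n\notin\mathcal S$. Replacing $\bar g_n$ by $g_n$ costs $O(\Gamma/t)\le N^{-1}\sum_mg_m^2+O(t^{-2})$. We absorb all these costs by replacing $C$ with $C+1$ throughout the sum. For $n\notin\mathcal S$, the term is now $O(t^{-1-\kappa})$. For $n\in\mathcal S$, we have $\tau g_n=\alpha_ne^{-\xi_n}/t+O(e^{-2\xi_n}t^{-2})$, so the term is $-2\alpha_n\xi_n(1-e^{-\xi_n})/t+O(t^{-2})$.

2. Suppose $\xi_n<-\Lambda$. Then $(C+1)g_n^2\le\tau c|\xi_n|g_n$. Monotonicity of $g$ gives $\tau cg_n\ge3\alpha_n/t$ for large $t$. So the term is at most $-|\xi_n|(\tau cg_n-2\alpha_n/t)\le-\alpha_n|\xi_n|/t$.

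For large $t$, it follows that

$$\mathbb E_t\|r(t+1)\|^2\le(1+Ct^{-2})\|r(t)\|^2+C't^{-1-\kappa}-\frac{c'}t\sum_{n\in\mathcal S}\min(\xi_n^2,1).$$

We apply the theorem of Robbins and Siegmund (1971): if nonnegative adapted sequences satisfy $\mathbb E_tX_{t+1}\le(1+b_t)X_t+b_t'-Y_t$ with $\sum(b_t+b_t')<\infty$, then almost surely $X_t$ converges and $\sum Y_t<\infty$.

Thus $\|r(t)\|$ converges. By (4), the increments of $v(t)$ are $O(t^{-1-\kappa})$, so $v(t)$ converges. Hence $\|u(t)\|$ converges. Its limit is zero, because $\sum_tt^{-1}\sum_{n\in\mathcal S}\min(\xi_n^2,1)<\infty$. ∎

### A.3 Proof of Lemma 3

By (4), the mean maps are Euler steps for $V-\hat w$ with step size $1/t$ and error $O(t^{-1-\kappa})$. The discrete Gronwall inequality gives admissibility.

For a fixed starting point $r$ and $t\le s<2t$, set $\Xi_s=(R_{s,a_s}-\bar R_s)(\bar R_{t\to s}(r))$. These vectors are independent, centered and $O(t^{-\nu})$. By Hoeffding's inequality, any one of their partial sums exceeds $t^{1/2-\nu+\epsilon}$ in norm with probability at most $Ce^{-ct^{2\epsilon}}$.

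The partial sums are $O(t^{1-\nu})$-Lipschitz in $r$. Take a union bound over all partial sums and over a $(1/t)$-net of $D(L,2\delta)$, which has polynomial size. By Borel–Cantelli, almost surely all partial sums are $O(t^{-\lambda_c+\epsilon})$, uniformly in $r$.

The difference $\Delta_s=R_{t\to s}(r)-\bar R_{t\to s}(r)$ satisfies $\Delta_{s+1}=\Delta_s+\Xi_s+O(\|\Delta_s\|/t)$ as long as $\|\Delta_s\|\le1$. Gronwall's inequality completes the proof. ∎

### A.4 Proof of Lemma 4

**Step 1: the neutral coordinates.** Let $v^t_\infty(r)$ be the limit of $v$ along the trajectory through $r$ at time $t$. By (5), it is holomorphic on $D(L+3,\delta)$ and equals $v+O(t^{-\kappa})$. We take it as the first $d-p$ coordinates of $\chi_t$.

Set $S_t(v,u)=(v^t_\infty(v,u),u)$. Apply Cauchy's estimates and the contraction principle in $v$. For large $t$, the map $S_t$ is injective on $D(L+2,\delta)$ and has a holomorphic inverse $\mathrm{id}+O(t^{-\kappa})$ on $D(L+1,\delta)$. On the latter domain, the maps

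$$G_i=S_{2^{i+1}}\circ R_{2^i\to2^{i+1}}\circ S_{2^i}^{-1}$$

preserve $v$ exactly and equal $G+O(2^{-\kappa i})$, where $G=\phi^{\log2}$. We regard them as maps of $u$ with parameter $v$. The constructions below are uniform and holomorphic in this parameter.

**Step 2: the limiting map.** Fix $j>d-p$ and put $\mu=2^{-\lambda_j}$. Let $\mathcal X$ be the Banach space of bounded holomorphic functions on $\{\|u\|<\delta\}$. Define operators

$$Ah=\mu^{-1}h\circ G,\qquad A_ih=\mu^{-1}h\circ G_i.$$

The map $G$ multiplies norms by at most $\vartheta=2^{-\lambda_+/2}<1$. Cauchy's estimates therefore give $\|A_i-A\|=O(2^{-\kappa i})$.

Choose $m$ with $\vartheta^m<\mu$. The functions vanishing to order $m$ at zero form an $A$-invariant subspace of finite codimension. By the Schwarz lemma, $A$ has norm at most $\vartheta^m/\mu<1$ on it. On the quotient, $A$ is triangular in the monomial basis, with diagonal entries $2^{\lambda_j-\sum_lm_l\lambda_l}$.

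By Assumption 2(ii), $1$ is thus an algebraically simple eigenvalue of $A$, and it is the only spectral point on the unit circle. The lowest-order homogeneous part of its eigenfunction must be a multiple of the $j$th coordinate. Normalize it to equal that coordinate, and call the eigenfunction $\chi_j$. Since $\phi^\sigma$ commutes with $G$, simplicity and comparison of linear terms give

$$\chi_j\circ\phi^\sigma=e^{-\lambda_j\sigma}\chi_j\qquad(\sigma\ge0).\tag{11}$$

**Step 3: the perturbed maps.** Let $\Pi_+$ be the spectral projection of $A$ for the spectrum outside the closed unit disc, and let $\Pi_-=I-\Pi_+$. For $n\ge0$, the operators $A^n\Pi_-$ are uniformly bounded, and $A^{-n}\Pi_+$ decays geometrically. Consider the equations, for $i\ge i_0$,

$$h_i=\chi_j+\sum_{l\ge i}A^{l-i}\Pi_-(A_l-A)h_{l+1}-\sum_{i_0\le l<i}A^{l-i}\Pi_+(A_l-A)h_{l+1}.$$

Since $\sum_l\|A_l-A\|<\infty$, for large $i_0$ the right side is a contraction on bounded sequences in $\mathcal X$. At its fixed point both sums tend to zero, so $h_i\to\chi_j$. Subtracting gives $h_i-Ah_{i+1}=(A_i-A)h_{i+1}$, that is, $h_{i+1}\circ G_i=\mu h_i$. Hence $2^{i\lambda_j}h_i(S_{2^i}(r(2^i)))$ is constant in $i$ along a trajectory.

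For general $t$, choose $i$ with $2t\le2^i<4t$ and define

$$\chi_{t,j}=(2^i/t)^{\lambda_j}\,h_i\circ S_{2^i}\circ R_{t\to2^i}.$$

By (5), this is defined on $D(L,\delta)$ for large $t$. It has the conservation property (6), and it tends uniformly to $\chi_j$ by (11).

Every step commutes with complex conjugation, so $\chi_t$ is real on real points. Choosing the first valid starting indices makes $\chi_t$ depend measurably on the sequence of maps. ∎

## B Proof of Theorem 2

### B.1 Tail functions depend only on $Z$

Fix $L$ and keep the notation of A.1. The next lemma is proved in B.3.

**Lemma 5.** *Let $j>k$. There is a countable set of real numbers, generating a dense subgroup of $\mathbb R$, with the following property. For each $\beta$ in the set and all large $s$, there are an event $E_s$ and a random sequence $\omega^s$, possibly using extra randomness, such that:*

*(a) $\omega^s$ agrees with $\omega$ outside $[s,2s)$. Its law has a density with respect to the law of $\omega$, and this density is bounded in $L^2$ uniformly in $s$.*

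*(b) $E_s$ is independent of $(a_t)_{t<s}$, and $\mathbb P(E_s)$ is a positive constant.*

*(c) Start from $\psi_s(y)$ at time $s$ and follow $\omega^s$. Let $\Theta_s(y)=(2s)^H\chi_{2s}(r(2s))$ be the resulting coordinates. For every compact $Q\subset Y$, the map $\Theta_s$ is defined on $Q$ with conditional probability tending to one given $E_s$, and*

$$\mathbf 1_{E_s}\sup_{y\in Q}\big\|[\Theta_s(y)-y-\beta e_j]_{\le j}\big\|\to0\quad\text{in probability}.$$

Let $F$ be a bounded Borel function of the path that is unaffected by changing finitely many terms. For real $y\in Y$, let $\tilde F(\omega,y)$ be its value on the trajectory $\psi_t(y)$. We show by downward induction that, almost surely, $\tilde F(\omega,\cdot)$ agrees almost everywhere with a function of $y_{\le k}$.

Suppose it depends only on $y_{\le j}$, for some $j>k$. This is trivially true for $j=d$. Fix $\beta$ from Lemma 5 and a compact real box $Q\subset Y$.

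**Step 1: late edits rarely change $F$.** Let $F_t(\omega,r)$ be the value of $F$ on the trajectory through $r$ at time $t$. For fixed $t$, approximate $F_t$ in $L^2(\mathbb P\otimes dr)$ on $D\cap\mathbb R^d$, within $\epsilon$, by a function of $r$ and finitely many letters. For large $s$, the approximation takes the same value at $\omega$ and $\omega^s$. By (a) and Cauchy–Schwarz, its $L^1$ error at $\omega^s$ is $O(\epsilon)$. Hence

$$\mathbb E\int_{D\cap\mathbb R^d}|F_t(\omega^s,r)-F_t(\omega,r)|\,dr\to0 .$$

This holds for every $t$. The integral therefore also tends to zero in probability at a finite random time $t(\omega)$ from which $\psi_t$ is a trajectory on $Q$. Substituting $r=\psi_t(y)$ gives

$$\mathbf 1_{E_s}\int_Q|\tilde F(\omega,\Theta_s(y))-\tilde F(\omega,y)|\,dy\to0\quad\text{in probability}.\tag{12}$$

**Step 2: late edits translate $y_j$.** Let $\Theta_s'(y)$ have the first $j$ coordinates of $\Theta_s(y)$ and the remaining coordinates of $y$. The map $\Theta_s$ is a composition of local diffeomorphisms, so preimages of null sets are null. By (c) on a complex neighborhood of $Q$ and Cauchy's estimates, $\Theta_s'$ tends to $y\mapsto y+\beta e_j$ in $C^1(Q)$, in probability on $E_s$. The induction hypothesis therefore lets us replace $\Theta_s$ by $\Theta_s'$ in (12).

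A map that is $C^1$-close to a translation on $Q$ is injective and has Jacobian close to one. Approximating $\tilde F(\omega,\cdot)$ locally in $L^1$ by continuous functions, we may replace $\Theta_s'$ by the translation itself. Thus $\mathbf 1_{E_s}\Delta\to0$ in probability, where

$$\Delta(\omega)=\int_Q|\tilde F(\omega,y+\beta e_j)-\tilde F(\omega,y)|\,dy .$$

The variable $\Delta$ is bounded. Approximating it by a function of finitely many letters and using (b) gives $\mathbb E[\mathbf 1_{E_s}\Delta]-\mathbb P(E_s)\mathbb E\Delta\to0$. Hence $\Delta=0$ almost surely.

Apply this to countably many boxes and shifts. Then $\tilde F(\omega,\cdot)$ is invariant under a dense group of translations along $e_j$. Translation is continuous in $L^1_{\rm loc}$, so $\tilde F(\omega,\cdot)$ does not depend on $y_j$. This completes the induction, and we may write $\tilde F(\omega,y)=f_\omega(y_{\le k})$ almost everywhere.

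**Step 3: $f_\omega$ does not depend on $\omega$.** Sequences $\omega,\omega'$ that differ in finitely many letters have the same trajectories at large times. The change between their coordinates is a local diffeomorphism. It preserves $y_{\le k}$ by (8), because (7) is a deterministic function of the path. Hence $f_\omega=f_{\omega'}$ almost everywhere. Kolmogorov's zero-one law, applied to the integrals of $f_\omega$ over rational boxes, shows that $f_\omega$ is a deterministic function $f^L$.

By (10), the actual run satisfies $F=f^L(Z^L)$ almost surely on $\{\|v_\infty\|<L\}$. Since $v_\infty$ is part of $Z$, it follows that $F$ is almost surely a function of $Z$. Conversely, $Z$ is tail measurable by Theorem 1.

**Step 4: total variation.** By the Markov property, $d_{\rm TV}(w(t),w'(t))$ equals the distance between the two path laws on $\sigma(w(s):s\ge t)$. Apply reverse martingale convergence to their densities with respect to their average. This distance then converges to their distance on the tail $\sigma$-field. The average is itself the law of a run whose initialization has a density, so its tail is generated by $Z$. This proves (2). ∎

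### B.2 Words with nearly equal effects

For a finite word $U$ of letters, let $T_U$ be the map that processes them from left to right. A pair $(U,U')$ of words of equal length has *order $q$ and symbol $W$* if

$$(T_{U'}-T_U)(w^\circ(t)+r)=t^{-q}\big(W(r)+o(1)\big)$$

locally uniformly on $\mathbb C^d$. Here we require that $W$ depend only on $u$ and satisfy $W(r+c\hat w)=e^{-qc}W(r)$.

Write $[W,V]=DW\,V-DV\,W$. It satisfies the same requirements with $q+1$ in place of $q$. Since $V(0)=\hat w$, $DW\,\hat w=-qW$ and $DV(0)=-H$,

$$[W,V](0)=(H-qI)\,W(0).\tag{13}$$

**Lemma 6.**

*(a) Let $(U,U')$ have order $q$ and symbol $W$. Let $M=M_t$ be words such that $m=|UM|=o(t)$ and the letter frequencies of $UM$ tend to uniform. Then, locally uniformly,*

$$(T_{UMU'}-T_{U'MU})(w^\circ(t)+r)=m\,t^{-q-1}\big([W,V](r)+o(1)\big).$$

*(b) Let $j>k$. There is a pair of single letters of order $\nu$ with $W_j(0)\ne0$. For every integer $q$ with $\nu<q<\lambda_j$, there is a pair of words of order $q$ with $W_j(0)\ne0$.*

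*Proof.* (a) Put $\Delta=T_{U'}-T_U$ and $P=T_{MU}-\mathrm{id}$. We have the exact identity

$$T_{UMU'}-T_{U'MU}=(\Delta\circ T_{UM}-\Delta)-(P\circ T_{U'}-P\circ T_U).$$

By (3), both $P$ and $T_{UM}-\mathrm{id}$ equal $(m/t)(V+o(1))$. All these estimates may be differentiated. So the first bracket is $mt^{-q-1}(DW\,V+o(1))$, and the second is $mt^{-q-1}(DV\,W+o(1))$.

(b) The numbers $\xi_n=\alpha_ne_j^\top x_n$, for $1\le n\le N$, are not all equal. Indeed, if $\lambda_j\ne1$, they sum to $e_j^\top\hat w=0$, and they are not all zero because $\lambda_j>0$. If $\lambda_j=1$, we may take $e_j=\hat w/\|\hat w\|$. Then $\xi_n=\alpha_n/\|\hat w\|$, and Assumption 2(iii) applies.

Under 3a, take any $n\ne n'$ and a minibatch $a$ containing $n$ but not $n'$. Obtain $a'$ by replacing $n$ with $n'$. By (3), this pair has order $1$ and

$$W_j(0)=K(\xi_{n'}-\xi_n),\tag{14}$$

which is nonzero for suitable $n,n'$.

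Under 3b, choose a minibatch $b$ with $\sum_{n\in b}\xi_n\ne0$. Let $a$ be an epoch that starts with $b$, and obtain $a'$ by moving $b$ to the end. Put $V^b=\sum_{n\in b}\alpha_ne^{-x_n^\top r}x_n$. The step on $b$ is $\mathrm{id}+P_1$, with $P_1=(V^b+o(1))/t$. The other steps compose to $\mathrm{id}+P_2$, with $P_2=(V-V^b+o(1))/t$. Therefore

$$T_{a'}-T_a=\big(P_1\circ(\mathrm{id}+P_2)-P_1\big)-\big(P_2\circ(\mathrm{id}+P_1)-P_2\big)=t^{-2}\big([V^b,V]+o(1)\big).$$

This pair has order $2$. By (13), $W_j(0)=(\lambda_j-1)\sum_{n\in b}\xi_n\ne0$.

Finally, given a pair of order $q$, choose a fixed word $M$ such that $UM$ contains every letter equally often. By (a), the pair $(U'MU,UMU')$ has order $q+1$. By (13), this multiplies $W_j(0)$ by $|UM|(\lambda_j-q)$, which is nonzero for $q<\lambda_j$. ∎

### B.3 Proof of Lemma 5

Write $\lambda=\lambda_j\ge\nu-1/2$. All estimates below are uniform for $y\in Q$.

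Recall that $\psi_t(y)\to(y^v,0)$, that $\chi_t\to\chi$ in $C^1(D)$, and that $D\chi(v,0)=I$. Suppose a trajectory is within $o(1)$ of $(y^v,0)$ at a time $t\in[s,2s]$, and is displaced by a vector $\Delta=o(1)$. Then its $i$th coordinate changes by

$$t^{\lambda_i}\big(\Delta_i+o(\|\Delta\|)\big).\tag{15}$$

Note also that $\lambda_i<\lambda$ for $i<j$. We consider three cases.

**Case 1: $\nu-1/2\le\lambda<\nu$.** Take the letters $(a,a')$ from Lemma 6(b) and a rational $c>0$. For each $t\in[s,2s)$ with $a_t=a$, independently replace $a$ by $a'$ with probability $\epsilon_t=ct^{\nu-1-\lambda}$. Let $E_s$ be the whole probability space.

The density of $\omega^s$ has second moment $\prod_t(1+2\epsilon_t^2/|\mathcal A|)$. This is bounded, because $\sum_t\epsilon_t^2=O(s^{2\nu-1-2\lambda})=O(1)$. So (a) and (b) hold.

Let $\mathcal I$ be the set of edited times. The sum $\sum_{t\in\mathcal I}t^{\lambda-\nu}$ has mean tending to $c\log2/|\mathcal A|$ and variance $O(s^{\lambda-\nu})$. It therefore converges in probability. In particular, $\sum_{t\in\mathcal I}t^{-\nu}\to0$ in probability.

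Along the edited trajectory, each round multiplies $\chi_t(r(t))$ by $(t/(t+1))^H$, and an edit then adds $O(t^{-\nu})$. By induction on $t$, the trajectory stays within $o(1)$ of $(y^v,0)$, in probability. By (15), an edit at time $t$ changes $y_i$ by $t^{\lambda_i-\nu}(W_i(0)+o(1))$. Summing over $\mathcal I$ proves (c), with

$$\beta=c\,W_j(0)\log2/|\mathcal A|.$$

These shifts generate a dense subgroup as $c$ varies.

**Case 2: $\lambda=\nu$.** By Assumption 2(ii), the only positive integer eigenvalue is $1$. So $\lambda=\nu=1$, and sampling is with replacement.

Take any pair $(a,a')$ as in (14). Let $\omega^s$ interchange the letters $a$ and $a'$ at position $s$, and let $E_s=\{a_s=a\}$. This edit preserves the law of $\omega$, so (a) and (b) hold. By (14) and (15), (c) holds with

$$\beta=K(\alpha_{n'}-\alpha_n)/\|\hat w\|.$$

These shifts generate a dense subgroup by Assumption 2(iii).

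**Case 3: $\lambda>\nu$.** Now $\lambda$ is not an integer. Let $q=\lfloor\lambda\rfloor$, and take a pair $(U,U')$ of order $q$ from Lemma 6(b). For a rational $c>0$, set $m=\lfloor cs^{q+1-\lambda}\rfloor$. Then $m\to\infty$ and $m=o(s)$.

Let $\omega^s$ exchange the two blocks of length $|U|$ that start at $s$ and $s+m$. This preserves the law of $\omega$. Let $E_s$ be the event that the first block is $U'$ and the second is $U$. Its probability is $|\mathcal A|^{-2|U|}$, so (a) and (b) hold.

On $E_s$, the edit replaces $U'MU$ by $UMU'$. The letter frequencies of $M$ tend to uniform in probability. By Lemma 6(a) and (13), at time $s+m+|U|=s(1+o(1))$ the trajectory has been displaced by

$$s^{-\lambda}\big(c(H-qI)W(0)+o(1)\big),$$

where the error tends to zero in probability. By (15), (c) holds with

$$\beta=c(\lambda-q)W_j(0)\ne0.$$

These shifts again generate a dense subgroup. ∎
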